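# Target Size Provably Matters in Optimization for Wide Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Hu (2019) proved that gradient descent from Gaussian initialization trains an $L$-layer linear network once the width $m$ exceeds a bound containing the term $L\cdot d\cdot\|\Phi\|^2$, where $d$ is the output dimension and $\Phi$ is the target. We prove that this term is necessary. For every input matrix $X$ and all widths above a fixed polynomial, there are rank-one targets on which their learning rate multiplies the loss by $100$ in two steps when $m\le 10^{-5}Ld\|\Phi\|^2$. If $m$ is smaller by a further squared logarithm, the loss tends to infinity. Lowering the learning rate $\eta$ helps at most proportionally, since width $\widetilde\Omega(\eta\|X\|^2L^2\|\Phi\|^2)$ remains necessary. In the maximal update parametrization, gradient descent therefore diverges at some learning rates of order $L^{-2}\log^2L$, far below the scale $L^{-3/2}$ obtained from one-step analysis.

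## 1 Introduction

Wide networks are often easier to train than narrow ones, and deep linear networks are the simplest models in which this can be quantified. Du and Hu (2019) showed that gradient descent from Gaussian initialization fits a linear network of depth $L$ as fast as it solves linear regression, provided the hidden width satisfies

$$m\ge C L\max\Big\{r\kappa^3 d\,(1+\|\Phi\|^2),\; r\kappa^3\log\tfrac r\delta,\;\log L\Big\}.\tag{1}$$

Here $r$ and $\kappa$ are the rank and condition number of the input covariance, and $\delta$ is the failure probability. They left the tightness of their width requirement open.

The lower bounds of Shamir (2019) and Hu, Xiao and Pennington (2020) apply when $m\ll L$, where the product of the initial layers collapses. They do not explain why $L$ should multiply $\|\Phi\|^2$, because the initialization does not depend on the target. That factor enters (1) through a worst-case estimate. A product of Gaussian layers stretches some vectors $\sqrt L$ times more than a typical vector, and the proof allows every update to be stretched this much. With orthogonal initialization the factor disappears. We therefore ask:

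<p align="center"><i>When the network is wide enough for its initialization to be well conditioned, must the width still grow as depth times the squared size of the target? Can a smaller learning rate avoid this?</i></p>

**Our Contribution:** The width must grow in this way, and a smaller learning rate reduces the requirement at most in proportion, up to logarithms. The results differ from earlier obstructions in three respects.

- They match (1). For a single training example, $\Theta(Ld\|\Phi\|^2)$ is the exact order of the width needed for the guarantee of Du and Hu once $\|\Phi\|$ is polynomially large in $L$. Arguments based on the stability of minima give only $\Omega(d\|\Phi\|^2)$.
- They prove divergence for all time at finite width, including on instances where stable global minima exist and orthogonal initialization converges at a linear rate.
- They persist as $m/L\to\infty$, and so constrain learning rates in the infinite-width feature-learning limit.

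**Our Technique:** At infinite width, the initial layers become adjacency matrices of a forest. All weights then stay nonnegative until the prediction passes the target. Using this positivity, we prove that every product $G$ of $k$ hidden layers satisfies $GG^\top G\ge(k+1)G$ entrywise during this phase of training. The inequality forces one gradient step to overshoot by an exponential factor. We show that this step lands the finite network in a region that gradient descent never leaves.

## 2 Related Work

### 2.1 Obstructions for Deep Linear Neural Networks

**Landscape Analysis:** A minimum is linearly unstable for gradient descent if its sharpness exceeds $2/\eta$. The least sharpness of a global minimum was studied by Mulayoff and Michaeli (2020), by Marion and Chizat (2024), and for general data in *Minimal Sharpness of Linear Networks* (2026). In the notation of Section 3.3, a stable minimum for one example exists when $hL\theta^{2-2/L}<2$. At the learning rate of Du and Hu, this only requires $m=\Omega(d\|\Phi\|^2)$. Our necessary width is larger by a factor of $L$.

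**Trajectory Analysis:** Shamir (2019) proved an exponential lower bound on the training time at width one. Hu, Xiao and Pennington (2020) extended it to widths $O(L^{1-\gamma})$. They also proved that orthogonal initialization converges linearly for $\eta\le d/(2L\|X\|^2)$, provided $m$ is at least the input dimension and

$$m\ge Cr\kappa^2\big(d(1+\|\Phi\|^2)+\log(r/\delta)\big).\tag{2}$$

Arora et al. (2019) exhibited divergence from a hand-picked unbalanced initialization. Our initialization is the standard random one.

### 2.2 Infinite Width and Learning Rates

Yang and Hu (2021) introduced the maximal update parametrization ($\mu$P). Chizat et al. (2024) showed that a three-layer linear network in this scaling converges to a deterministic infinite linear network, and described the analogue at any depth. The forest in Section 5 is a form of their limit, and of Voiculescu's (1991) Fock space model for Gaussian matrices. We claim no novelty for it, although we prove the quantitative approximation we need. Bordelon and Pehlevan (2025) and Hayou (2025) also study wide linear networks under $\mu$P.

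Pennington, Schoenholz and Ganguli (2017) emphasized that the spectral variance of a Gaussian product grows linearly with depth. Our Lemma 6.1 is an entrywise form of this fact that survives training. For ReLU networks, Jelassi et al. (2023) found that $L^{-3/2}$ is the largest learning rate for which the *first* step changes the features by a bounded amount. We show that, for linear networks, this criterion does not ensure stability of later steps.

## 3 Preliminaries

### 3.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The second singular value is $\sigma_2(\cdot)$, taken to be zero for a single row or column. Inequalities between matrices are entrywise.

For matrices $G_1,\dots,G_L$, the *partial products* are $G_{j:i}=G_j\cdots G_i$, with $G_{i-1:i}=I$. The letter $C$ denotes a large universal constant that may change between occurrences. The constants $C_0,C_1,C_2$ are universal and fixed.

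### 3.2 Problem Setup

Let $X$ be any nonzero input matrix, of rank $r$. Restricting the first layer to the column space of $X$ changes neither the loss nor its evolution, so we take the input dimension to be $r$. The matrix $\Sigma=XX^\top/\|X\|^2$ then has largest eigenvalue $1$ and smallest eigenvalue $1/\kappa$.

Fix unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^r$ with $\Sigma v=v$. Our targets are

$$\Phi=\|\Phi\|\,uv^\top,\qquad Y=\Phi X.$$

Every target has this form if $r=1$, or if $d=1$ and the inputs are whitened. As in Du and Hu (2019), the loss is

$$\ell=\tfrac12\Big\|\tfrac1{\sqrt{m^{L-1}d}}\,W_{L:1}X-Y\Big\|_F^2 .$$

All weights start as independent $\mathcal N(0,1)$ variables and follow gradient descent with learning rate $\eta$. Their Theorem 4.1 states that under (1), for $\eta\le d/(3L\|X\|^2)$, with probability at least $1-\delta$,

$$\ell(t)\le\Big(1-\frac{\eta L\|X\|^2}{4\kappa d}\Big)^t\ell(0)\quad\text{for all }t.\tag{3}$$

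Throughout, we assume $L\ge10$ and $0<\eta\le d/(3L\|X\|^2)$.

### 3.3 On the Scaling

Set

$$A_i=\frac{W_i}{\sqrt m},\qquad P=A_{L:1},\qquad h=\frac{\eta\|X\|^2}{d}\le\frac1{3L},\qquad \theta=\sqrt{\frac dm}\,\|\Phi\|.$$

The loss is a constant multiple of $R^2$, where $R=\|(P-\theta uv^\top)\Sigma^{1/2}\|_F$. A gradient step becomes

$$A_i\leftarrow A_i+h\,A_{L:i+1}^\top(\theta uv^\top-P)\,\Sigma\,A_{i-1:1}^\top.\tag{4}$$

Letting $m\to\infty$ with $h$ and $\theta$ fixed is the $\mu$P limit, with learning rate $h$ and a target of norm $\theta$. Large targets in the scaling of Du and Hu are thus ordinary targets under $\mu$P. We also use the abbreviations

$$M=\frac{\kappa(1+\theta)}h\ge3L(1+\theta),\qquad D=rd+\log\frac1\delta .$$

## 4 Main Results

Our first theorem is non-asymptotic.

**Theorem 4.1.** *Suppose $m\ge DM^C$. With probability at least $1-\delta$, the following hold.*

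1. *If $\eta=d/(3L\|X\|^2)$ and $m\le10^{-5}Ld\|\Phi\|^2$, then $\ell(2)\ge100\,\ell(0)$.*
2. *If $L\ge C\log M$ and $hL^{3/2}\theta\ge C\log M$, then $\ell(2+s)\ge2^{2^s}\ell(0)$ for every $s\ge0$.*

At $\eta=d/(3L\|X\|^2)$, the last hypothesis reads $m\le Ld\|\Phi\|^2/(3C\log M)^2$. If in addition $\theta\le1$, then $M\le6\kappa L$.

To compare with (1) and (2), take one training example, this learning rate, a constant $\delta$, a large depth, and $m\ge dL^C$. Then:

| Range of $m/(d\lVert\Phi\rVert^2)$ | Gaussian initialization | Orthogonal initialization |
|---|---|---|
| at least $CL$ | (3) holds | (3) holds |
| from $C$ to $10^{-5}L$ | (3) fails at step two | (3) holds |
| from $C$ to $L/(C\log^2L)$ | $\ell(t)\to\infty$ | (3) holds |

Part 2 of the theorem stops near $h=L^{-3/2}/\theta$. Below that scale the first step barely changes the hidden features, and one might expect training to be stable. The next theorem shows that it need not be.

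Call a pair $(h,\theta)$ *divergent* if the probability that $\ell(t)\to\infty$ tends to $1$ as $m\to\infty$, with $X,d,L,h,\theta$ fixed.

**Theorem 4.2.**

1. *Let $h\le1/(3L)$ and $\Lambda=\log(\kappa/h)$, and suppose $L\ge C\Lambda$. Then $(h,\theta)$ is divergent for some $\theta$ with $hL^2\theta^2\le C\Lambda^5$.*
2. *Fix $X$, $d$ and $\theta>0$, and let $L$ be sufficiently large. Whenever*
$$\frac{C\log^2L}{\theta^2L^2}\le h_0\le\frac1{C\theta L^{3/2}\log L},$$
*the pair $(h,\theta)$ is divergent for some $h\in[h_0,Ch_0]$.*

Note that $hL^2\theta^2=\eta\|X\|^2L^2\|\Phi\|^2/m$. By part 1, at all sufficiently large widths, a convergence guarantee covering every target with $\|\Phi\|\le B$ requires

$$m\ge\frac{\eta\|X\|^2L^2B^2}{C\Lambda^5}.$$

The rate in (3) is also proportional to $\eta$. Up to logarithms, any factor saved in this term of the width is therefore lost in the guaranteed rate.

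Part 2 says that under $\mu$P, an interval $(0,h_{\max}]$ of learning rates that all avoid divergence must have $h_{\max}=O(L^{-2}\log^2L)$. In the examples at this scale, the limiting loss decreases for $\Omega(\sqrt L/\log^2L)$ steps before it explodes.

## 5 Proof Overview

We first describe the infinite-width network. Consider a forest whose vertices lie on levels $0,\dots,L$.

- Level $0$ contains only the input root, which has one *up-child* on level $1$.
- Level $L$ contains only the output root, which has one *down-child* on level $L-1$.
- Every other vertex, on level $i$, has a new up-child on level $i+1$ if $i\le L-2$, and a new down-child on level $i-1$ if $i\ge2$.

The vertices on level $i$ form an orthonormal basis of the $i$-th layer. Let $S_i$ be the adjacency matrix from level $i-1$ to level $i$. Starting from $T_i(0)=S_i$, define

$$f_i=T_{i:1},\qquad b_i=T_{L:i+1}^\top,\qquad p=T_{L:1}=\langle b_i,f_i\rangle,$$

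and update by

$$T_i(t+1)=T_i(t)+c_t\,b_i(t)f_{i-1}(t)^\top,\qquad c_t=h(\theta-p_t).\tag{5}$$

All these vectors have finite support, and $p_t$ is a polynomial in $(h,\theta)$. Write $\Delta_i(t)=T_i(t)-S_i$.

Call $t$ *admissible* if $p_s<\theta$ for all $s\le t$. Up to time $t+1$, all entries are then nonnegative and nondecreasing. In particular, $\|f_{i-1}\|\ge1$ and $\|b_i\|\ge1$ for $1\le i\le L$.

We keep the terms of every order in a gradient step. For arbitrary matrices $G_i$, vectors $b_i,f_{i-1}$ and a scalar $c$, put

$$k(j,i)=f_j^\top G_{j:i+1}b_i,\qquad \Gamma_{ji}=\sum_{n\ge0}\ \sum_{i=i_0<\dots<i_n=j}c^{n+1}\prod_{l=1}^nk(i_l-1,i_{l-1}).$$

We call $i_0<\dots<i_n$ a *chain*. Expanding a product of the matrices $G_i'=G_i+cb_if_{i-1}^\top$ gives

$$G'_{y:x}=G_{y:x}+\sum_{x\le i\le j\le y}\Gamma_{ji}\;G_{y:j+1}b_j\;f_{i-1}^\top G_{i-1:x}.\tag{6}$$

For the forest, this yields

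$$p_{t+1}=p_t+\sum_{i\le j}\Gamma_{ji}\|b_j\|^2\|f_{i-1}\|^2.\tag{7}$$

At time $0$ the vectors $f_j$ and $b_i$ lie in different trees. Hence $p_0=0$, all $k(j,i)$ vanish, and $p_1=hL\theta$.

If the hidden layers were isometries, we would have $k(j,i)=p$, and the sum over chains would grow like $e^{Lcp}$. We show instead that $k(j,i)\ge(j-i+1)p$, which gives growth like $e^{L\sqrt{cp}}$. The quantity that decides whether a step overshoots is therefore

$$g_t=L^2c_tp_t=hL^2p_t(\theta-p_t).$$

Theorem 4.1 uses $t=1$. Theorem 4.2 uses a continuity argument to make some iterate land at $p_t=\theta/2$, where $g_t$ is largest.

## 6 Properties at Infinite Width

**Lemma 6.1.** *Let $t$ be admissible, $1\le i\le j\le L-1$, and $G=T_{j:i+1}(t)$. Then $GG^\top G\ge(j-i+1)G$. Consequently,*

$$f_j(t)^\top G\,b_i(t)\ge(j-i+1)\,p_t.$$

*Proof.* A *route* is any sequence $\gamma=(w_i,\dots,w_j)$ with $w_l$ on level $l$. Its weight is the product of the corresponding entries of $T_{i+1},\dots,T_j$. The entry $G(w',w)$ is the total weight of the routes from $w$ to $w'$.

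The same entry of $GG^\top G$ sums the product of the weights over triples of routes $(\gamma_1,\gamma_2,\gamma_3)$ such that:

- $\gamma_1$ starts at $w$ and $\gamma_3$ ends at $w'$;
- $\gamma_1$ and $\gamma_2$ share their top vertex;
- $\gamma_2$ and $\gamma_3$ share their bottom vertex.

Given a route $\gamma$ from $w$ to $w'$ and a level $l\in\{i,\dots,j\}$, we build such a triple. Let $\gamma_2$ pass through $w_l$, following up-children above it and down-children below it. Let $\gamma_1$ follow $\gamma$ below level $l$ and $\gamma_2$ above it. Let $\gamma_3$ follow $\gamma_2$ below level $l$ and $\gamma$ above it.

The triple uses each step of $\gamma$ once. Its other steps are forest edges, whose weights are at least $1$. So its weight is at least that of $\gamma$.

The construction is injective. Indeed, $w_l$ is the unique vertex of $\gamma_2$ nearest to the root of its tree, and once $l$ is known, $\gamma$ can be read from $\gamma_1$ and $\gamma_3$. This proves the matrix inequality. Finally,

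$$f_j^\top Gb_i=b_j^\top GG^\top Gf_i\ge(j-i+1)\,b_j^\top Gf_i=(j-i+1)p_t.\qquad\square$$

**Lemma 6.2.** *In (6), suppose $c,p>0$ and $k(j,i)\ge(j-i+1)p/2$ for all $1\le i\le j<L$. If an integer $1\le n<L$ satisfies $L^2cp\ge200n^2$, then*

$$\Gamma:=\sum_{1\le i\le j\le L}\Gamma_{ji}\ge3^ncL.$$

*Proof.* Keep only the chains with $n+1$ elements. The sum of $\prod_l(i_l-i_{l-1})$ over these chains counts the sequences

$$1\le i_0<j_1\le i_1<\dots<j_n\le i_n\le L.$$

There are $\binom{L+n}{2n+1}\ge\big(\frac L{2n+1}\big)^{2n+1}$ of them. Hence

$$\Gamma\ge\frac{cL}{2n+1}\Big(\frac{L^2cp}{2(2n+1)^2}\Big)^n\ge\frac{11^n\,cL}{2n+1}\ge3^ncL.\qquad\square$$

Before the overshoot, all partial products are polynomially bounded.

**Proposition 6.3.** *Every partial product of the $S_i$ has norm at most $2\sqrt L$. If $t$ is admissible, then*

$$T_{y:x}(t)=S_{y:x}+\sum_{x\le i\le j\le y}S_{y:j+1}J_{ji}S_{i-1:x},\tag{8}$$

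*where $J_{ii}=\Delta_i$, $J_{ji}=\Delta_jT_{j-1:i+1}\Delta_i$ for $j>i$, and $\|J_{ji}\|\le p_t$. In particular, $\|T_{y:x}(t)\|\le2\sqrt L+4L^3\theta\le M^3$.*

*Proof.* Since $\|S_1\|=\|S_L\|=1$, it suffices for the first statement to treat $S_{j:i}$ with $1<i\le j<L$. This is a zero-one matrix whose ones correspond to ascending paths in the forest. Such a path follows parents for some steps and then follows up-children. Each column therefore contains at most $L$ ones, and by symmetry so does each row.

Consider the vertex of a path that is nearest to the root. If its parent lies on the level below it, the path is determined by its bottom endpoint. If its parent lies on the level above, the path is determined by its top endpoint. This splits $S_{j:i}$ into a matrix with at most one $1$ per column and a matrix with at most one $1$ per row. Each has norm at most $\sqrt L$.

Identity (8) groups the expansion of $\prod_l(S_l+\Delta_l)$ by the first and last positions where $\Delta$ is chosen. Each $J_{ji}$ is a nonnegative combination of the matrices $b_j(s)f_{i-1}(s')^\top$ with $s,s'<t$. By monotonicity,

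$$\|b_j(s)\|\le\|b_j(s)\|^2\le\langle b_j(s),b_j(t)\rangle,$$

and the same holds for $f_{i-1}$. Since also $J_{ji}\le T_{j:i}(t)$, we obtain

$$\|J_{ji}\|\le b_j(t)^\top J_{ji}f_{i-1}(t)\le p_t.\qquad\square$$

We now locate the time at which the prediction reaches half of the target.

**Proposition 6.4.** *Let $\tau=\sqrt L\,\theta>2$, $\nu=hL^{3/2}\theta$, and $t^*=\min\{t:p_t\ge\theta/2\}$. Then*

$$\frac1{12\nu}<t^*\le\frac{8004}\nu+\log\tau+3.$$

*Proof.* For $t<t^*$ we have $h\theta/2\le c_t\le h\theta$.

*Lower bound.* Let $t\le\min\{t^*,1/(12\nu)\}$. Assume inductively that $\|f_{i-1}(s)\|,\|b_i(s)\|\le2$ for all $s<t$ and $1\le i\le L$. Then $\|\Delta_i(t)\|\le4th\theta\le L^{-3/2}/3$. The identity

$$f_j(t)=f_j(0)+\sum_{i\le j}S_{j:i+1}\Delta_i(t)f_{i-1}(t)$$

and Proposition 6.3 give $\|f_j(t)\|\le(1+\frac2{3L})^j<2$. The same argument bounds the $b_i(t)$, which closes the induction. It follows that

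$$p_t=\sum_ib_i(0)^\top\Delta_i(t)f_{i-1}(t)\le\tfrac23L^{-1/2}<\theta/2,$$

so $t\ne t^*$.

*Upper bound.* Let $t<t^*$ and $j<L$. Apply (6) with $x=1$ and $y=j$, keep only the one-element chains, and use Lemma 6.1. This gives

$$\|f_j(t+1)\|^2\ge\langle f_j(t),f_j(t+1)\rangle\ge\|f_j(t)\|^2+c_tp_t\,j^2/2.$$

With $Q_t=\sum_{s<t}c_sp_s$, we get $\|f_j(t)\|^2\ge1+j^2Q_t/2$. Symmetrically, $\|b_i(t)\|^2\ge1+(L-i)^2Q_t/2$. For $L\ge10$,

$$\sum_{i=1}^L(i-1)^2(L-i)^2=\frac{(L-1)^5-(L-1)}{30}\ge\frac{L^5}{60}.$$

The one-element chains in (7) therefore give $p_{t+1}-p_t\ge c_t(L+L^5Q_t^2/250)$. In terms of $\bar p_t=\sqrt L\,p_t$ and $\bar Q_t=L^2Q_t$,

$$\bar p_{t+1}\ge\bar p_t+\frac\nu2\Big(1+\frac{\bar Q_t^2}{250}\Big),\qquad \bar Q_{t+1}\ge\bar Q_t+\frac\nu2\,\bar p_t .$$

We follow these inequalities until time $t^*$. After $2\lceil2/\nu\rceil$ steps, both quantities are at least $1$. If $\bar p\ge8^k$ and $\bar Q\ge4^k$, then $\lceil4000\cdot2^{-k}/\nu\rceil$ further steps give $\bar p\ge8^{k+1}$ and $\bar Q\ge4^{k+1}$. At most $\log\tau+1$ such stages are needed to reach $\bar p\ge\tau/2$. Summing their lengths proves the bound. $\square$

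## 7 Proof of the Main Theorems

We use three claims. The first transfers the forest dynamics to finite width. The forest quantities in it are evaluated at time $t$.

**Claim 7.1.** *There is a constant $C_0\ge3$ with the following property. Let $t\ge1$ be admissible, put $N=M^{C_0}$, and suppose $\varepsilon:=N^t\sqrt{D/m}\le1$. With probability at least $1-\delta$, we have $\|P(0)\|_F\le\varepsilon$, and finitely many forest vertices can be identified with orthonormal vectors in the corresponding layers, the roots with $v$ and $u$, so that*

$$A_i(t+1)=H_i+c_tb_if_{i-1}^\top,$$

*where for all $1\le i\le j\le L$,*

$$\|H_{j:i}\|\le N,\qquad\|H_{j:i+1}b_i-T_{j:i+1}b_i\|\le\varepsilon,\qquad\|H_{j:1}v-f_j\|\le\varepsilon.$$

The other two claims concern a potential $Z$. For finite weights with $\pi=\|P\|>0$, define

$$q=\frac\kappa\pi\max_{0\le i\le L}\|A_{L:i+1}\|\|A_{i:1}\|,\qquad\alpha=\max\big\{1,\theta,\sigma_2(P),\max_i\|A_i\|\big\},\qquad Z=\frac\pi{\alpha q^5}.$$

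Note that $q\ge\kappa$. A large value of $Z$ means that the prediction is large, nearly of rank one, and produced with little cancellation between layers.

**Claim 7.2.** *Suppose the conclusion of Claim 7.1 holds with $\varepsilon\le1/(2N^2)$, and $g_t\ge200n^2$ for an integer $1\le n<L$. Then*

$$R(0)\le2\theta,\qquad u^\top P(t+1)v\ge3^nc_tL/4,\qquad Z(t+1)^{-1}\le N^{60}(3^{-n}+\varepsilon).$$

**Claim 7.3.** *There is a constant $C_2\ge3$ such that, if $Z\ge C_2/h$, one step of (4) produces weights with $Z'\ge Z^2$.*

Together, the claims give a criterion for divergence.

**Proposition 7.4.** *There is a constant $C_1\ge1$ with the following property. Suppose $t\ge1$ is admissible and*

$$L\ge C_1\log M,\qquad g_t\ge C_1\log^2M,\qquad m\ge DM^{C_1t}.$$

*Then with probability at least $1-\delta$, we have $\ell(t+1+s)\ge2^{2^s}\ell(0)$ for all $s\ge0$.*

*Proof.* Since $1/h\le M$, some integer $n=O(\log M)$ satisfies $N^{60}3^{-n}\le h/(2C_2)$. For $C_1$ large enough, the hypotheses give $n<L$, $g_t\ge200n^2$ and $N^{60}\varepsilon\le h/(2C_2)$.

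Claims 7.1 and 7.2 give $Z(t+1)\ge C_2/h\ge16$. Claim 7.3 then gives $Z(t+1+s)\ge16^{2^s}$. At these times, $R\ge(\pi-\theta)/\sqrt\kappa\ge Z\theta/2$. Hence $\ell/\ell(0)\ge Z^2/16\ge Z$. $\square$

**Proof of Theorem 4.1.** Time $1$ is admissible because $p_1=hL\theta\le\theta/3$. Moreover,

$$g_1=\nu^2(1-hL)\ge\tfrac23\nu^2,\qquad\nu=hL^{3/2}\theta.\tag{9}$$

Part 2 now follows from Proposition 7.4.

In part 1 we have $h=1/(3L)$ and $L\theta^2\ge10^5$. Thus $g_1=2L\theta^2/27\ge200\cdot6^2$ and $c_1L=2\theta/9$. Claim 7.2 with $n=6$ gives $u^\top P(2)v\ge40\theta$. Hence $R(2)\ge39\theta$, while $R(0)\le2\theta$. $\square$

**Proof of Theorem 4.2.** Let $K=2\cdot10^5$. Consider a segment of pairs $(h,\theta)$ along which $\nu$ runs from $\nu_0$ to $K\nu_0$. Suppose that throughout the segment,

$$\tau>2\qquad\text{and}\qquad24\nu_0(\log\tau+3)\le1.\tag{10}$$

By Proposition 6.4, $t^*$ is finite everywhere on the segment. It exceeds $1/(12\nu_0)$ at one end and is at most $1/(12\nu_0)$ at the other.

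Each $p_t$ is continuous in $(h,\theta)$, so $t^*$ is locally constant wherever $p_{t^*}>\theta/2$. Hence $p_{t^*}=\theta/2$ at some point of the segment. At that point, $t^*$ is admissible and

$$g_{t^*}=hL^2\theta^2/4.\tag{11}$$

Neither this point nor $t^*$ depends on $m$. The width hypothesis of Proposition 7.4 therefore holds for every $\delta$ once $m$ is large.

*Part 2.* Fix $\theta$ and let $h$ range over $[h_0,Kh_0]$. For large $L$, we have $h\le1/(3L)$, $M\le L^3$ and (10). At the point found above, $g_{t^*}\ge(C/4)\log^2L\ge C_1\log^2M$. Proposition 7.4 applies.

*Part 1.* If $hL^2\theta^2\le C\Lambda^5$ and $L\ge C\Lambda$, then $\theta^2\le\Lambda^3/h$, and so $\log M\le3\Lambda$. It suffices to find $\theta$ with $hL^2\theta^2=O(\Lambda^5)$ and an admissible $t$ with $g_t\ge g^*:=9C_1\Lambda^2$.

Define $\theta_0$ by $hL^2\theta_0^2=4g^*$, and let $\theta$ range over $[\theta_0,K\theta_0]$. On this segment,

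$$\nu_0^2=4g^*hL\qquad\text{and}\qquad2<\tau\le4Kg^*/\nu_0.$$

If (10) holds, then (11) finishes the proof, with $hL^2\theta^2\le4K^2g^*$.

Otherwise $1/\nu_0<24\big(\log(4Kg^*/\nu_0)+3\big)$, which forces $1/\nu_0=O(\log g^*)$. In this case, choose $\theta$ so that $\nu^2=2g^*$. Then $g_1\ge g^*$ by (9), and

$$hL^2\theta^2=\frac{2g^*}{hL}=\frac{8(g^*)^2}{\nu_0^2}=O(\Lambda^5).\qquad\square$$

### 7.1 Proof of Claim 7.1

The implied constants in this proof do not depend on $C_0$. Put $\zeta=\sqrt{D/m}\le M^{-C_0t}$.

We use the perturbation expansion of Du and Hu (2019, Section 7.2). Suppose all partial products of $G$ have norm at most $B\ge1$, and $\max_i\|G_i'-G_i\|\le\xi\le1/(LB)$. Then

$$\|G'_{j:i}-G_{j:i}\|\le B\big((1+B\xi)^L-1\big)\le2LB^2\xi.\tag{12}$$

*The relevant vertices.* Say that a vertex has $k$ *runs* if its path from the root consists of $k$ maximal monotone pieces. A partial product of the $S_i$, or its transpose, adds at most one run. By (8) and induction on $s\le t$, a partial product of the $T_i(s)$, or its transpose, maps vertices with at most $k$ runs into the span of those with at most $\max\{k,s\}+1$ runs. In particular, $f_i(s)$ and $b_i(s)$ involve at most $s+1$ runs.

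Let $U$ be the set of vertices with at most $t+2$ runs, so that $|U|\le2L^{t+2}$. For $s,s'\le t$, applying a partial product of $T(s)$ or its transpose to $f_i(s')$ or $b_i(s')$ gives a vector supported on $U$.

*Initialization.* With probability at least $1-\delta/2$, Lemma A.1 provides an identification of vertices with vectors, together with matrices $G_i$. These agree with $S_i$ on the rows and columns indexed by $U$, and satisfy $\|A_i(0)-G_i\|\le M^{O(t)}\zeta$.

Proposition 6.4 of Du and Hu (2019) states that, for $m\ge CL\log L$ and $1<i\le j<L$, we have $\|A_{j:i}(0)\|=O(\sqrt L)$ with probability $1-e^{-\Omega(m/L)}$. We combine this with standard Gaussian norm bounds for the two outer layers. With probability at least $1-\delta/2$, all partial products of $A(0)$ have norm $O(\sqrt L)$, and $\|P(0)\|_F=O(\sqrt L\,\zeta)$. The last bound follows by conditioning on $A_{L-1:1}(0)$, which has rank at most $r$.

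By (12), all partial products of $G$ have norm $O(\sqrt L)$, and $\|G_{L:1}\|\le M^{O(t)}\zeta$.

*Training.* Put $G_i(s)=G_i+\Delta_i(s)$ for $s\le t+1$. By the choice of $U$, for $s,s'\le t$ the partial products of $G(s)$ and their transposes act on $f_i(s')$ and $b_i(s')$ exactly as in the forest. Hence (8) holds with $G(s),G$ in place of $T(s),S$, and with the same matrices $J_{ji}$. It follows that

$$\|G_{j:i}(s)\|\le M^{O(1)},\qquad G_{L:1}(s)=G_{L:1}+p_suv^\top.$$

Since $\Sigma v=v$, one step of (4) from $G(s)$ produces $G(s+1)$ up to an error of $M^{O(1)}\|G_{L:1}\|$. Define

$$\xi_s=\|G_{L:1}\|+\max_i\|A_i(s)-G_i(s)\|.$$

By (4) and (12), we have $\xi_{s+1}\le M^{O(1)}\xi_s$ as long as $\xi_s$ is below a fixed negative power of $M$. For $C_0$ large, induction gives $\xi_s\le M^{O(t)}\zeta$ for all $s\le t+1$.

Finally, set $H_i=A_i(t+1)-c_tb_if_{i-1}^\top$. Then $\|H_i-G_i(t)\|\le\xi_{t+1}$, and (12) gives the three required bounds. $\square$

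### 7.2 Proof of Claim 7.2

Write $c=c_t$ and $p=p_t$. Both are at most $\theta$, and $L^2cp\ge1$, so $c,p\in[1/N,N]$. In particular $\varepsilon\le\theta$, which gives $R(0)\le2\theta$. Proposition 6.3 gives $\|f_i\|,\|b_i\|\le N$.

Apply (6) with $G_i=H_i$. By Lemma 6.1 and Claim 7.1,

$$k(j,i)\ge(j-i+1)p-N\varepsilon\ge(j-i+1)p/2.$$

We also have

$$u^\top H_{L:j+1}b_j\ge\|b_j\|^2-\varepsilon\ge\tfrac12,\qquad f_{i-1}^\top H_{i-1:1}v\ge\|f_{i-1}\|^2-N\varepsilon\ge\tfrac12,$$

and $u^\top H_{L:1}v\ge p-\varepsilon\ge0$. At time $t+1$, Lemma 6.2 therefore gives

$$\pi\ge u^\top Pv\ge\Gamma/4,\qquad\Gamma\ge3^ncL\ge3^n/N.$$

To bound $q$, fix $1\le l<L$. Let $\Gamma^-$ and $\Gamma^+$ be the total weights of the chains contained in $[1,l]$ and in $[l+1,L]$. Concatenating one chain of each kind inserts a factor $k\ge1/(2N)$. Hence

$$\Gamma\ge\Gamma^-+\Gamma^++\Gamma^-\Gamma^+/(2N).$$

Using (6) again,

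$$\|A_{L:l+1}\|\|A_{l:1}\|\le N^8(1+\Gamma^+)(1+\Gamma^-)\le N^8(1+2N\Gamma)\le12N^9\pi.$$

Thus $q\le N^{11}$.

To bound $\alpha$, note that each vector $H_{L:j+1}b_j$ is within $\varepsilon$ of a multiple of $u$. By (6),

$$\sigma_2(P)\le\|(I-uu^\top)P\|\le N+\varepsilon N^2\Gamma.$$

Also $\|A_i\|\le2N^3$, so $\alpha\le2N^3+\varepsilon N^2\Gamma$. Combining these estimates,

$$Z^{-1}\le N^{55}\big(8N^3/\Gamma+4\varepsilon N^2\big)\le N^{60}(3^{-n}+\varepsilon).\qquad\square$$

### 7.3 Proof of Claim 7.3

Write $P=\pi\hat u\hat v^\top+P_2$, where $\hat u,\hat v$ are top singular vectors and $\|P_2\|=\sigma_2(P)$. Put $\beta_i=A_{L:i+1}^\top\hat u$ and $\varphi_i=A_{i:1}\Sigma\hat v$. For every $0\le i\le L$,

$$\langle\beta_i,\varphi_i\rangle=\pi\,\hat v^\top\Sigma\hat v\ge\frac\pi\kappa\ge\frac{\|A_{L:i+1}\|\|A_{i:1}\|}q.$$

Hence the cosine $\omega_i$ between $\beta_i$ and $\varphi_i$ is at least $1/q$. For the same reason, $\|\beta_i\|\ge\|A_{L:i+1}\|/q$ and $\|\varphi_i\|\ge\|A_{i:1}\|/q$.

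The update (4) is

$$A_i'=-h\pi\,\beta_i\varphi_{i-1}^\top+A_i+hA_{L:i+1}^\top(\theta uv^\top-P_2)\Sigma A_{i-1:1}^\top.$$

Let $\rho_i=h\pi\|\beta_i\|\|\varphi_{i-1}\|$. Since $\beta_i^\top A_i\varphi_{i-1}\ge\pi/q$ and $hZ\ge1$, we have

$$\rho_i\ge\frac{h\pi^2}{q\alpha}\ge Z\alpha q^9.$$

With $\hat\beta_i$ and $\hat\varphi_i$ denoting the normalized vectors, we can therefore write

$$A_i'=-\rho_i\big(\hat\beta_i\hat\varphi_{i-1}^\top+E_i\big),\qquad\|E_i\|\le\frac\alpha{\rho_i}+\frac{2\alpha q^2}\pi\le\xi:=\frac3{Zq^3}.$$

The leading term of $A'_{j:i}$ has norm $\mu_{j:i}=\prod_{l=i}^j\rho_l\prod_{l=i}^{j-1}\omega_l$. Replacing one rank-one factor by $E_l$ removes at most two cosines. The other terms thus have total norm at most

$$\mu_{j:i}\big((1+q^2\xi)^L-1\big)\le\mu_{j:i}/2,$$

where we used $Z\ge9L$. So $\|A'_{j:i}\|$ lies between $\frac12\mu_{j:i}$ and $\frac32\mu_{j:i}$. This has three consequences.

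First, $q'\le\frac92\kappa q\le5q^2$.

Second,

$$\frac{\max\{1,\theta,\max_i\|A_i'\|\}}{\pi'}\le\frac{\frac32\max_i\rho_i}{\frac12q^{-(L-1)}\prod_i\rho_i}\le3(Zq^8)^{-(L-1)}.$$

Third, the product of the two largest singular values is submultiplicative. Hence $\pi'\sigma_2(P')\le\prod_i(\frac32\xi\rho_i^2)$, and

$$\frac{\sigma_2(P')}{\pi'}\le4\Big(\frac32\xi q^2\Big)^L=4\Big(\frac9{2Zq}\Big)^L.$$

Since $L\ge10$, the last two bounds give $\alpha'/\pi'\le CZ^{-9}q^{-10}$. Together with the first, this yields $Z'\ge Z^9/(5^5C)$. This is at least $Z^2$ when $C_2$ is large enough. $\square$

## 8 Conclusion

The term $Ld\|\Phi\|^2$ in the width requirement of Du and Hu cannot be reduced at their learning rate, and it can be reduced at most proportionally, up to logarithms, at smaller ones. The amplification that their perturbation bound allows is actually realized by gradient descent. This separates Gaussian from orthogonal initialization at arbitrarily large ratios of width to depth.

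We do not address the factor $r\kappa^3$ in (1). Theorem 4.2 is asymptotic in the width, and it finds divergent parameters in each stated range without showing that all parameters there diverge. We also do not prove a converse to it. Whether every $\mu$P learning rate below $L^{-2}/\mathrm{polylog}(L)$ converges is left open.

## Appendix A: Embedding the Forest in Gaussian Layers

The argument adapts Gaussian bidiagonalization (see Dumitriu and Edelman, 2002) and Gaussian conditioning (Bolthausen, 2014). We write $A_i$ for $A_i(0)$.

**Lemma A.1.** *Let $U$ be a finite set of vertices that contains both roots and is closed under taking parents. Let $U^+$ consist of $U$ and its children, put $n=|U^+|$, and suppose $m\ge C(n+D)$.*

*With probability at least $1-\delta/2$, there are vectors $(e_w)_{w\in U^+}$, orthonormal within each level and equal to $v$ and $u$ at the roots, and matrices $G_i$ such that*

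$$\|A_i-G_i\|\le Cn\sqrt{(n+D)/m}.$$

*Moreover, identifying $w$ with $e_w$, we have $G_ie_w=S_ie_w$ and $G_i^\top e_{w'}=S_i^\top e_{w'}$ for all $w,w'\in U$ on levels $i-1$ and $i$ respectively.*

*Proof.* Process the vertices of $U$ one at a time, with the roots first and parents before children. To process $w$ on level $i$, reveal $A_{i+1}e_w$ if $i<L$, and $A_i^\top e_w$ if $i>0$.

If $w$ has an up-child, define that child's vector by normalizing the component of $A_{i+1}e_w$ orthogonal to all vectors already defined on level $i+1$. Define the vector of a down-child in the same way from $A_i^\top e_w$.

We analyze an upward reveal, as the downward case is symmetric. Conditionally on the past, $A_{i+1}$ is still a fresh Gaussian matrix between the orthogonal complements of the processed vectors on levels $i$ and $i+1$. The vector $e_w$ is determined by the past and is orthogonal to the processed vectors on level $i$. So the component of $A_{i+1}e_w$ orthogonal to the processed vectors on level $i+1$ is a fresh $\mathcal N(0,I/m)$ vector in that complement.

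Put $\xi=C\sqrt{(n+D)/m}$. By Gaussian norm concentration and a union bound over at most $2n$ reveals, the following hold with probability at least $1-\delta/2$.

- If a fresh vector lies in a hidden layer, its projection on the previously defined vectors has norm at most $\xi$. The norm of the remainder is within $\xi$ of $1$.
- If a fresh vector lies in the input or output layer, its whole norm is at most $\xi$.

It remains to consider the component of $A_{i+1}e_w$ along a processed vector $e_{w'}$. It equals $\langle e_w,A_{i+1}^\top e_{w'}\rangle$ and is therefore already known. It is within $\xi$ of $1$ if $w$ is a child of $w'$. It has absolute value at most $\xi$ if $e_w$ was defined before $w'$ was processed. In the remaining case it is zero by construction.

Let $\bar S_i$ be the restriction of $S_i$ to $U^+$, written in the vectors $e_w$ and extended by zero. We have shown that $A_i-\bar S_i$ and its transpose map each $e_w$ with $w\in U$, on the appropriate level, to a vector of norm at most $(\sqrt n+2)\xi$.

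Let $\Pi_i$ be the projection onto the span of the vectors $e_w$ with $w\in U$ on level $i$, and set

$$G_i=\bar S_i+(I-\Pi_i)(A_i-\bar S_i)(I-\Pi_{i-1}).$$

This matrix has the required rows and columns, and

$$\|A_i-G_i\|\le\|\Pi_i(A_i-\bar S_i)\|+\|(A_i-\bar S_i)\Pi_{i-1}\|\le2\sqrt n(\sqrt n+2)\,\xi.\qquad\square$$
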